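# Sequential Monte Carlo Simulated Annealing with Reheating: Subpolynomial Cost on Nearly Convex Peaks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of samples that Sequential Monte Carlo Simulated Annealing (SMC-SA) needs on badly scaled problems in a fixed dimension. The objective is restricted only near one interior global maximizer. There it falls off at most linearly, and its level sets satisfy a doubling condition and are convex up to a bounded dilation and a bi-Lipschitz change of variables. Their aspect ratios are arbitrary. We prove that SMC-SA with spherical steps and a predetermined non-monotone temperature schedule finds an $\varepsilon$-optimal point with $\varepsilon^{-o(1)}$ samples. We also prove that interaction and reheating are both necessary. In dimension at least two, for predetermined schedules and proposals without preconditioning, multi-start simulated annealing with any temperatures and SMC-SA with monotone cooling both need $\varepsilon^{-\Omega(1)}$ samples in the worst case, even on concave functions.

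## I. INTRODUCTION

Simulated annealing (SA) [16] has many population-based versions. In SMC-SA, introduced by Zhou and Chen [19], the population is reweighted at each change of temperature, resampled, and moved by one Metropolis step. The method is closely related to SMC samplers [6] and population annealing [12]. Zhou and Chen studied how well it tracks the Boltzmann distributions, and asked when interacting samples do better than independent runs. Their experiments favored SMC-SA on badly scaled problems. They also remarked that its temperatures need not be monotone.

In this paper, we show that these two points are connected. We fix the dimension $n$ and consider objectives whose highest peak is nearly convex in the sense of Assumption 1 below. The peak may be a curved ridge of arbitrary thinness. For $n\ge2$, predetermined schedules and proposals without preconditioning (Assumption 2), the worst-case number of samples needed for accuracy $\varepsilon$ is as follows.

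| | Monotone cooling | Reheating allowed |
|---|---|---|
| Multi-start SA | $\Omega(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1/2})$ |
| SMC-SA | $\Omega(\varepsilon^{-1/9})$ | at most $\varepsilon^{-o(1)}$ |

The gain comes from a failure to track the Boltzmann distributions. For an infinite population, the weights of a cooling step and of a subsequent reheating step cancel. A finite population loses its poor samples while it is cold, and reheating cannot restore them. The two steps therefore remove poor samples and return the survivors to a temperature at which they can take long steps. Repeating this on nested scales carries the population along a thin ridge without estimating its direction.

Existing analyses of annealed SMC, such as [19], [9] and [11], control the tracking error under monotone cooling. In particular, [11] obtains a cost polynomial in the inverse temperature for nondegenerate wells and Langevin moves. Interaction is known to beat independent runs on certain trees [1], and monotone cooling can be suboptimal on finite landscapes [10]. Our separation occurs already for concave functions in the plane, which have no barriers. Isotropic steps are known to slow a single search point on ill-conditioned quadratics [13]. For convex problems this is avoided by cutting planes [17] or by annealing with a learned covariance [14], both of which are much faster than our bound. Our question is what resampling can achieve without such devices.

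The proof draws on several earlier ideas. Alternating long and short steps goes back to the ravine method [8] and has been analyzed for gradient methods in [15] and [5]. Convexity after an unknown change of variables is studied in [7]. The view of a finite population as a cutoff is familiar from [4]. We also use the pinned-particle method of [2], [3] and an elementary form of the section–projection inequality of [18]. The contributions are

- a subpolynomial sample bound for SMC-SA in fixed dimension under Assumption 1, uniform over all conditionings;
- polynomial lower bounds, under Assumption 2, when either interaction or reheating is removed.

Section II recalls the algorithm and defines the class of objectives. Section III gives the schedule, Section IV proves the bounds, and Section V concludes.

## II. Revisiting SMC-SA

We maximize a continuous function $H$ on $\mathcal X=[-1,1]^n$. Let $H^*$ be its maximum and put $f=H^*-H\ge0$. A point is *$\varepsilon$-optimal* if $f\le\varepsilon$ there. We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for a closed ball.

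A *schedule* is a finite sequence of inverse temperatures $\beta_k\ge0$ with $\beta_0=0$, sample sizes $N_k\ge1$, and symmetric proposals $g_k$. It is fixed before the run.

**Algorithm 1: SMC-SA [19]**

- Initialization: draw $N_0$ independent uniform points of $\mathcal X$.
- At iteration $k\ge1$:
  - Importance Updating: give each current point $x$ a weight proportional to $\exp\{(\beta_k-\beta_{k-1})H(x)\}$.
  - Resampling: draw $N_k$ points independently according to these weights.
  - SA Move: from each drawn point $x$, propose $y\sim g_k(\cdot|x)$. Reject $y$ if $y\notin\mathcal X$. Otherwise accept it with probability $\min\{1,e^{\beta_k(H(y)-H(x))}\}$.
- Output: the best point evaluated.

The number of samples is $Q=\sum_{k\ge0}N_k$. The run *succeeds* if its output is $\varepsilon$-optimal. Multi-start SA keeps $N_k$ constant and omits importance updating and resampling. A *move of radius $\rho$* uses the uniform proposal on $B(x,\rho)$. We allow the limiting values $\beta_k=0$ and $\rho=0$; see Remark 2.

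**Assumption 1:** There are a constant $L\ge2$, a global maximizer $x^*$ with $U=B(x^*,1/L)\subset\mathcal X$, and a bijection $\Phi:\mathbb R^n\to\mathbb R^n$ with $\Phi(x^*)=0$, such that:

1. $L^{-1}|x-y|\le|\Phi(x)-\Phi(y)|\le L|x-y|$ for all $x,y$;
2. $f(x)\le L|x-x^*|$ on $U$;
3. the sets $S_t=\{x\in U:f(x)\le t\}$ satisfy $\operatorname{conv}\Phi(S_{2t})\subset L\,\Phi(S_t)$ for all $t>0$.

**Remark 1:** Suppose that $\Phi$ has bi-Lipschitz constant $b$ and that $a^{-1}G\circ\Phi\le f\le a\,G\circ\Phi$ on $U$, where $G$ is convex and $G(0)=0$. Then condition 3 holds if $L\ge\max(2a^2,b^2)$. Indeed, a point $u\in\operatorname{conv}\Phi(S_{2t})$ has $|u|\le b/L$ and $G(u)\le2at$. Hence $\Phi^{-1}(u/L)$ lies in $U$, and $f\le2a^2t/L\le t$ there.

The class thus contains concave functions with an interior maximizer, including the negative of Powell's singular function tested in [19]. It contains the Rosenbrock-type functions $f=(x_2-x_1^2)^2+\delta x_1^2$, with $L$ independent of $\delta\in[0,1]$. Multiplying such an $f$ by a continuous factor bounded above and away from zero only changes $L$, so local maxima may accumulate at $x^*$. Nothing further is required outside $U$.

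## III. SMC-SA with Reheating

### A. Cooling Followed by Reheating

Suppose that $\beta$ goes from $0$ to $1/t$ and back to $0$, with no move in between. The first update weights the points by $e^{-f/t}$ and the second by $e^{f/t}$. With $N$ samples, the intermediate resampling almost always removes every point whose $f$-value exceeds the smallest one by more than $3t\log N$. The pair of iterations thus acts as an approximate truncation at level $t$. It ends at $\beta=0$, where every proposal in $\mathcal X$ is accepted.

### B. The Schedule

Let $\varepsilon=2^{-\ell}$ with $\ell$ a large integer, and define

$$
q=\lceil\ell^{2^{-n}}\rceil,\quad \bar J=2^nq^{2^n-1},\quad \nu=\ell^{1-2^{-n}}\log\ell,\quad N=\lceil e^{\nu\log\ell}\rceil,\quad r=\ell^{-2}.
$$

Note that $\bar J\log\ell=O(\nu)$ and $\log N=o(\ell)$. Let $\mathcal T=\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$. A *word* is a sequence $(\rho_j,t_j)_{j=1}^J$ with $J\le\bar J$, where $t_j\in\mathcal T$ and $\rho_j$ is a power of two in $[\varepsilon^2,1]$.

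The suitable word depends on $H$. There are only $e^{O(\nu)}$ words, so the schedule tries all of them.

**Algorithm 2: SMC-SA with Reheating**

Run Algorithm 1 once, with $N_0=1$. The schedule is the concatenation of $N$ *trials* for every word. A trial consists of the following iterations.

- Seed: $\beta=0$, sample size $1$, uniform proposal on $\mathcal X$.
- Spread: $\beta=0$, sample size $N$, move of radius $r$.
- For $j=1,\dots,J$:
  - Hot iteration: $\beta=0$, sample size $N$, move of radius $\rho_j$.
  - Cold iteration: $\beta=1/t_j$, sample size $N$, move of radius $0$.

This schedule depends only on $n$ and $\varepsilon$. Each seed is uniform and independent of the past, so the trials are independent.

## IV. Convergence Analysis

In Subsections A–C, Assumption 1 is in force, constants in $O(\cdot)$ depend only on $n$ and $L$, and $\ell$ is sufficiently large in terms of $n$ and $L$. Put $C_t=\operatorname{conv}\Phi(S_t)$. These convex sets increase with $t$ and satisfy

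$$
C_{2t}\subset LC_t,\qquad L^{-1}C_t\subset\Phi(S_t),\qquad B(0,t/L^2)\subset C_t\ \ (t\le1).\tag{1}
$$

We first construct a word adapted to these sets. We then show that, at every time, a fraction $e^{-O(\nu)}$ of the paths that have survived the truncations can be continued to the end. Finally, we transfer this estimate to the finite population.

### A. Construction of a Word

For $0\le d\le n$, put

$$
m_d=q^{2^{n-d}},\quad \lambda_d=\varepsilon^{-2/m_d},\quad \sigma_d=2^{d-n},\quad \tau_d=2^{n-d}(n+1),\quad D=2^nL+1.
$$

We build an ordered tree of *blocks*. A block of depth $d$ has a temperature $t\in\mathcal T$, a radius, a center $c$, orthonormal directions $e_1,\dots,e_d$, and widths $r=R_0\ge R_1\ge\dots\ge R_d$. Let $E=c+\operatorname{span}(e_1,\dots,e_d)$, let $\Pi$ be the orthogonal projection onto $E$, and define the box

$$
E(\tau)=\Big\{c+\sum_{i=1}^d a_ie_i:\ |a_i|\le\tau R_i\Big\}.
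$$

Every block will satisfy

$$
E(\tau_d)\subset\sigma_dC_t.\tag{2}
$$

The root has depth $0$, center $0$, temperature $\varepsilon$ and radius $r$. Blocks of depth $n$ have no children.

Consider a block of depth $d<n$, and put $h_k=R_d\lambda_{d+1}^{-k}$ for $k\ge0$. To define its $k$th child, let $t'$ be the least element of $\mathcal T$ with $t'\ge t$ such that

$$
p+h_ke\in\sigma_{d+1}C_{t'}\quad\text{for some }p\in E(\tau_{d+1})\text{ and some unit vector }e\text{ normal to }E.\tag{3}
$$

The child inherits the directions and widths of its parent. It has temperature $t'$ and

$$
c'=c+\frac{h_k}{8}e,\qquad e_{d+1}=e,\qquad R_{d+1}=\frac{h_k}{8\tau_{d+1}}.
$$

Its radius is the power of two in $[Dh_{k-1},2Dh_{k-1})$. The first child with $t'=t$ is the last child. All centers lie within $nr$ of the origin, so by (1) the value $t'=1$ always satisfies (3).

List the blocks as $\mathsf B_0,\dots,\mathsf B_J$ in depth-first order, each parent before its children. Every subtree then occupies an interval of indices. Let $\rho_j$ be the radius of $\mathsf B_j$. Let $t_j$ be its temperature if its depth is $n$, and $t_j=1$ otherwise.

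**Lemma 1:**

(a) Every block satisfies (2).

(b) The subtree of a block of depth $d$ has at most $2^{n-d}m_d/q$ blocks.

(c) In the subtree of a block with temperature $t$, every index has $t_j\ge t$, and the last has $t_j=t$. If the block has depth $d\ge1$ and radius $\rho$, then $\rho_j\le\rho$ throughout the subtree, and $\rho/R_d=O(\lambda_d)$.

(d) The sequence $(\rho_j,t_j)_{j=1}^J$ is a word, $t_J=\varepsilon$, and $\sum_{j=0}^J\rho_j=O(1/\ell)$.

*Proof of Lemma 1:* (a) The root satisfies (2). A point of a child's box $E'(\tau_{d+1})$ has the form $y+\mu h_ke$ with $y\in E(\tau_{d+1})$ and $0\le\mu\le1/4$. Write it as

$$
\mu(p+h_ke)+(1-\mu)y',\qquad y'-c=\frac{(y-c)-\mu(p-c)}{1-\mu}.
$$

Since $(1+\mu)/(1-\mu)\le2$, we have $y'\in E(\tau_d)\subset\sigma_{d+1}C_{t'}$. Convexity and (3) give (2) for the child.

(b) If $h_k\le2^{-n}\varepsilon/L^2$, then $c+h_ke\in\sigma_dC_t+\sigma_dC_t=\sigma_{d+1}C_t$ for any unit normal $e$, so $t'=t$. Since $h_{m_{d+1}}\le\varepsilon^2$, there are at most $m_{d+1}$ children. The bound follows by downward induction from $m_n=q$ and $m_d=m_{d+1}^2$.

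(c) A child's temperature is at least its parent's, with equality for the last child. This gives the first statement. For the second, let the block be a $k$th child, and let $h_{k-1},h_k$ refer to its parent. Then $Dh_{k-1}\le\rho<2Dh_{k-1}$ and $R_d=h_{k-1}/(8\tau_d\lambda_d)$. Its own children have radii less than $2DR_d\le\rho$, and induction finishes the proof.

(d) Parts (b) and (c) give $J\le\bar J$ and $t_J=\varepsilon$. All radii are at most $2Dr$, so their sum is $O(\bar Jr)=O(1/\ell)$. For a $k$th child, either $h_{k-1}=R_d$ or, by the proof of (b), $h_{k-1}>2^{-n}\varepsilon/L^2$. Induction on the depth shows that all radii are at least $2^{-n}\varepsilon L^{-2}(8\tau_0\lambda_n)^{-n}$. This is $\varepsilon^{1+o(1)}\ge\varepsilon^2$. ■

**Definition 1:** Let $1\le j\le J$, and let $\mathsf B_j$ be the $k$th child of a block of depth $d$. Unprimed symbols refer to the parent and primed symbols to $\mathsf B_j$, with $R'=R_{d+1}$. A point $u$ is *$\tau$-ready for $j$* if $\Pi u\in E(\tau)$ and

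- $\operatorname{dist}(u,E)\le R_d$, when $k=1$;
- $u\in C_{t_{j-1}}$, when $k>1$.

Define the affine map $z_j(u)=\Pi u+c'-c$.

**Lemma 2:** Suppose that $u$ is $\tau$-ready for $j$ with $\tau\le n$, and let $z=z_j(u)$. Then

$$
z\in E'(\tau)\subset C_{t'},\qquad |z-u|+R'\le\rho_j.
$$

If $j<J$, then $z$ is $\tau$-ready for $j+1$.

*Proof of Lemma 2:* The inclusions follow from the definition of $z$ and from (2). We claim that

$$
\operatorname{dist}(u,E)\le2^nLh_{k-1}.\tag{4}
$$

This is immediate if $k=1$. If $k>1$, Lemma 1(c) shows that $s=t_{j-1}$ is the temperature of child $k-1$. That child is not the last, so $s/2\ge t$. By (1) and (2), we have $u/L\in C_{s/2}$ and $\Pi u\in\sigma_dC_{s/2}$. Therefore

$$
\Pi u+\frac{\sigma_d}{L}(u-\Pi u)=\Big(1-\frac{\sigma_d}{L}\Big)\Pi u+\sigma_d\frac uL\in\sigma_{d+1}C_{s/2}.
$$

The segment from $\Pi u$ to this point is normal to $E$ and lies in $\sigma_{d+1}C_{s/2}$. By the minimality of $s$ in (3), its length is less than $h_{k-1}$. This proves (4). It follows that

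$$
|z-u|+R'\le2^nLh_{k-1}+h_k/8+h_k/8\le Dh_{k-1}\le\rho_j.
$$

The parent of $\mathsf B_{j+1}$ is $\mathsf B_j$ or an ancestor of $\mathsf B_j$. The centers of a block and its descendant differ by a vector orthogonal to the block's directions. Hence $z\in E'(\tau)$ implies the projection condition for $j+1$. If $\mathsf B_{j+1}$ is a first child, its parent is $\mathsf B_j$ and $\operatorname{dist}(z,E')=0$. Otherwise, the required inclusion is $z\in C_{t'}\subset C_{t_j}$. ■

### B. Volumes of Surviving Paths

For $0\le j\le J$, define the convex set

$$
\mathcal P_j=\{(u_0,\dots,u_j):\ |u_0|\le r,\ \ |u_s-u_{s-1}|\le\rho_s\text{ and }u_s\in C_{t_s}\text{ for }1\le s\le j\}.
$$

For $j<J$, let $\mathcal G_j$ consist of the paths in $\mathcal P_j$ whose last point is $n$-ready for $j+1$.

**Lemma 3:** For $0\le j<J$, we have $\operatorname{vol}\mathcal G_j\ge e^{-O(\nu)}\operatorname{vol}\mathcal P_j$.

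*Proof of Lemma 3:* Let $0=s_0<\dots<s_d\le j$ be the indices of the proper ancestors of $\mathsf B_{j+1}$, and put $s_{d+1}=j+1$. Write $E_i,\Pi_i,R_i$ for the affine space, projection and smallest width of $\mathsf B_{s_i}$. Let $\mathcal A_i$ be the set of paths in $\mathcal P_j$ such that

$$
\operatorname{dist}(u_{s_i},E_i)\le R_i,\qquad \Pi_iu_s\in E_i(i)\quad(s_i\le s\le j).
$$

Then $\mathcal A_0=\mathcal P_j$. For a path in $\mathcal A_i$, the point $u_{s_{i+1}-1}$ is $i$-ready for $s_{i+1}$. In particular, $\mathcal A_d\subset\mathcal G_j$.

Fix $i<d$, and put $a=s_{i+1}$ and $\eta=R_{i+1}/((J+1)\rho_a)\le1$. Consider the affine map that leaves $u_0,\dots,u_{a-1}$ unchanged and replaces $u_s$ by

$$
(1-\eta)z+\eta u_s\quad(a\le s\le j),\qquad z=z_a(u_{a-1}).
$$

We show that it maps $\mathcal A_i$ into $\mathcal A_{i+1}$. The indices $a,\dots,j$ lie in the subtree of $\mathsf B_a$. By Lemmas 1(c) and 2, the path $(u_0,\dots,u_{a-1},z,\dots,z)$ belongs to $\mathcal P_j$. The image is a convex combination of this path and the original one, so it also belongs to $\mathcal P_j$.

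The same lemmas give $|u_s-z|\le(J+1)\rho_a$ for $a\le s\le j$. Every replaced point is therefore within $R_{i+1}$ of $z\in E_{i+1}(i)$. Since $R_{i+1}$ is the smallest width, the image lies in $\mathcal A_{i+1}$.

The map is block triangular with determinant $\eta^{n(j-a+1)}$. By Lemma 1(b) and (c),

$$
(j-a+1)\log\frac1\eta=O\Big(\frac{m_{i+1}}q\Big(\frac{\ell}{m_{i+1}}+\log\ell\Big)\Big)=O\Big(\frac\ell q+\bar J\log\ell\Big)=O(\nu).
$$

Hence $\operatorname{vol}\mathcal A_{i+1}\ge e^{-O(\nu)}\operatorname{vol}\mathcal A_i$. We apply this fewer than $n$ times. ■

Define $V_{-1}=1$ and $V_j=\operatorname{vol}\mathcal P_j/\prod_{s=0}^j\rho_s^n$. For $j<m$, let $\Sigma_{j,m}(u)$ be the set of $(u_{j+1},\dots,u_m)$ that satisfy the constraints of steps $j+1,\dots,m$ when $u_j=u$. Put

$$
v_{j,m}(u)=\operatorname{vol}\Sigma_{j,m}(u)\Big/\prod_{s=j+1}^m\rho_s^n,\qquad v_{m,m}=1.
$$

**Lemma 4:** If $0\le j\le m\le J$ and $u$ is the last point of a path in $\mathcal P_j$, then

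$$
V_{j-1}\,v_{j,m}(u)\le e^{O(\nu)}V_m.
$$

*Proof of Lemma 4:* We first prove

$$
V_{j-1}\le e^{O(\nu)}V_j.\tag{5}
$$

For $j=0$, this holds because $V_0$ is the volume of the unit ball. For $j\ge1$, take a path in $\mathcal G_{j-1}$ and let $z=z_j(u_{j-1})$. We claim that every point of $B(z,R')$ extends it to a path in $\mathcal P_j$. Lemma 2 gives the constraint on the increment. If $\mathsf B_j$ has depth $n$, the ball lies in $E'(n+1)\subset C_{t_j}$. Otherwise $t_j=1$, and the ball lies in $B(0,O(1/\ell))\subset C_1$. Since $(\rho_j/R')^n=O(\lambda_n^n)=e^{O(\nu)}$, Lemma 3 yields (5). This settles the case $m=j$.

Let $m>j$, and let $w^\circ\in\mathcal P_j$ end at $u$. By repeated use of Lemma 2, every $w\in\mathcal G_j$ has a continuation $w'$ with $(w,w')\in\mathcal P_m$. By convexity, the section of $\mathcal P_m$ over $(w+w^\circ)/2$ contains $(w'+\Sigma_{j,m}(u))/2$. Fubini's theorem gives

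$$
\operatorname{vol}\mathcal P_m\ge2^{-n(m+1)}\operatorname{vol}\mathcal G_j\cdot\operatorname{vol}\Sigma_{j,m}(u).
$$

Lemma 3 and (5) complete the proof. ■

### C. Sample Bound for SMC-SA with Reheating

Consider a trial with the word constructed above, and condition on a seed in $B(x^*,r/2)$. By Lemma 1(d), all later points of the trial lie in $U$, so no hot move is rejected.

Let $W$ be the law of the random walk $\xi=(\xi_0,\dots,\xi_J)$ in which $\xi_0$ is uniform on the ball of radius $r$ about the seed and $\xi_j$ is uniform on $B(\xi_{j-1},\rho_j)$. Denote its transition kernels by $M_j$. A path in the support of $W$ is *good* if $f(\xi_j)\le t_j$ for all $j\ge1$. Define

$$
I_j=\mathbf 1\{f\le\ell t_j\},\qquad p_{m,m}=1,\qquad p_{j-1,m}=M_j(I_jp_{j,m}),\qquad Z_m=E_W[p_{0,m}(\xi_0)].
$$

Thus $p_{j,m}(x)$ is the probability that the walk from $\xi_j=x$ passes the tests $I_{j+1},\dots,I_m$.

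**Lemma 5:** There is $K=e^{O(\nu)}$, $K\ge1$, such that for every good $\xi$ and all $0\le j\le m\le J$,

$$
W(\text{good})\ge V_J/K,\qquad Z_m\le KV_m,\qquad V_{j-1}\,p_{j,m}(\xi_j)\le KV_m.
$$

*Proof of Lemma 5:* Each step of the walk has density $c_n\rho_s^{-n}$ on its ball, and $\Phi$ changes $n$-dimensional volumes by a factor of at most $L^n$. Over at most $J+1$ steps, these constants contribute a factor $e^{O(\nu)}$.

By (1), the image under $\Phi^{-1}$ of any path in $(2L)^{-1}\mathcal P_J$ is good. This gives the first bound.

Let $\kappa=2L^{\lceil\log_2\ell\rceil}$. Then $C_{\ell t}\subset\kappa C_t$ by (1), and $\kappa^{n(J+1)}=e^{O(\nu)}$. A walk that passes $I_1,\dots,I_m$ is mapped by $\Phi$ into $\kappa\mathcal P_m$, which gives the second bound. In the same way,

$$
p_{j,m}(\xi_j)\le e^{O(\nu)}v_{j,m}(\Phi(\xi_j)/\kappa).
$$

For good $\xi$, the point $\Phi(\xi_j)/\kappa$ ends a path in $\mathcal P_j$. Lemma 4 gives the third bound. ■

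**Lemma 6:** Given a seed in $B(x^*,r/2)$, the trial evaluates an $\varepsilon$-optimal point with probability at least $1/(8K^2)$.

*Proof of Lemma 6:* Let $(x_0^i)$ be the population after the spread iteration. Let $(y_j^i)$ and $(x_j^i)$ be the populations after the $j$th hot and cold iterations. Put

$$
a_j=\frac1N\sum_ie^{-f(y_j^i)/t_j},\qquad b_j=\frac1N\sum_ie^{f(x_j^i)/t_j},\qquad \Gamma_j=\prod_{s=1}^ja_sb_s,\qquad \Gamma_0=1.
$$

For the analysis, draw one point from $(x_J^i)$ with weights $e^{f/t_J}$, and let $\Xi=(\Xi_0,\dots,\Xi_J)$ be the positions of its ancestors. Let $P^\xi$ be the law of the system in which particle 1 is pinned at $x_0^1=\xi_0$ and $y_j^1=x_j^1=\xi_j$. The other, *free*, particles are generated as usual from the whole preceding population. Then

$$
P(\Xi\in d\xi)=W(d\xi)\,E^\xi[1/\Gamma_J].\tag{6}
$$

To verify (6), note that the $N^{2J+1}$ possible index sequences of the ancestral line contribute equally, by symmetry. For the sequence $(1,\dots,1)$, the first choice of a parent has probability $1/N$. For each $j\ge1$, the next two choices have probabilities

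$$
\frac{e^{-f(\xi_j)/t_j}}{Na_j}\qquad\text{and}\qquad\frac{e^{f(\xi_j)/t_j}}{Nb_j}.
$$

The product of all these probabilities is $N^{-(2J+1)}/\Gamma_J$. The moves along the line contribute $W(d\xi)$, and the remaining factors form $P^\xi$.

Fix a good $\xi$. Let $\Omega_j$ be the event that $f(x_s^i)\le\ell t_s$ for all $i$ and all $1\le s\le j$. In a cold iteration, the pinned particle has weight at least $e^{-1}$, and a point violating this bound has weight at most $e^{-\ell}$. Since $\log N=o(\ell)$,

$$
P^\xi(\Omega_J)\ge1-JN^2e^{1-\ell}\ge\tfrac12.\tag{7}
$$

For $\phi\ge0$, define $\gamma_0(\phi)=N^{-1}\sum_i\phi(x_0^i)$ and

$$
\gamma_j(\phi)=\mathbf 1_{\Omega_j}\Gamma_{j-1}\frac{a_j}N\sum_ie^{f(x_j^i)/t_j}\phi(x_j^i),\qquad j\ge1.
$$

Thus $\gamma_j(1)=\mathbf 1_{\Omega_j}\Gamma_j$. Given the history up to $(y_j^i)$, a free particle $x_j^i$ satisfies

$$
E^\xi\big[a_je^{f(x_j^i)/t_j}(I_j\phi)(x_j^i)\,\big|\,\text{history}\big]=\frac1N\sum_{i'}(I_j\phi)(y_j^{i'}).
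$$

For the pinned particle, $a_je^{f(\xi_j)/t_j}\le e$. Next, given the history up to $(x_{j-1}^i)$ and on $\Omega_{j-1}$, each free $y_j^{i'}$ has law $\gamma_{j-1}M_j/\gamma_{j-1}(1)$, while $y_j^1=\xi_j$. Combining these facts and using $1+e<4$, we obtain

$$
E^\xi\gamma_j(\phi)\le E^\xi\gamma_{j-1}(M_j(I_j\phi))+\frac4N\,\phi(\xi_j)\,E^\xi\gamma_{j-1}(1).
$$

Also, $E^\xi\gamma_0(\phi)\le E_W[\phi(\xi_0)]+\phi(\xi_0)/N$, where the last term refers to the pinned path. Write $F_m=E^\xi\gamma_m(1)$ and $F_{-1}=1$. Taking $\phi=p_{j,m}$ successively for $j=m,\dots,0$ gives

$$
F_m\le Z_m+\frac4N\sum_{j=0}^mp_{j,m}(\xi_j)F_{j-1}.
$$

We claim that $F_m\le2KV_m$. This holds for $m=-1$. If it holds for all smaller indices, Lemma 5 gives

$$
F_m\le KV_m+\frac{8(J+1)K^2}{N}V_m\le2KV_m,
$$

because $N\ge e^{\nu\log\ell}\ge8(J+1)K$.

By (7) and the Cauchy–Schwarz inequality,

$$
E^\xi[1/\Gamma_J]\ge\frac{P^\xi(\Omega_J)^2}{F_J}\ge\frac1{8KV_J}.
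$$

Integrating (6) over good paths and using Lemma 5, we get $P(\Xi\text{ is good})\ge1/(8K^2)$. A good path ends at a point with $f\le t_J=\varepsilon$. ■

**Theorem 1:** For every $n$ and $L$ there is $\ell_0$ such that the following holds for $\varepsilon=2^{-\ell}$ with $\ell\ge\ell_0$. For every $H$ satisfying Assumption 1 with constant $L$, Algorithm 2 succeeds with probability at least $1-\varepsilon$. Its number of samples is at most

$$
N^3=\exp\Big\{O\Big(\big(\log\tfrac1\varepsilon\big)^{1-2^{-n}}\big(\log\log\tfrac1\varepsilon\big)^2\Big)\Big\}=\varepsilon^{-o(1)}.
$$

*Proof of Theorem 1:* There are $e^{O(\nu)}$ words and $N$ trials per word. Each trial uses at most $(2\bar J+2)N$ samples. The total is at most $e^{O(\nu)}N^2\le N^3$.

A seed falls in $B(x^*,r/2)$ with probability $\ell^{-O(1)}$. By Lemma 6, each trial of the constructed word succeeds with probability at least $e^{-O(\nu)}\ge N^{-1/2}$. All $N$ of them fail with probability at most $e^{-\sqrt N}\le\varepsilon$. ■

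**Remark 2:** The values $\beta=0$ and $\rho=0$ can be replaced by sufficiently small positive ones, uniformly over objectives with a common Lipschitz constant. In the trials analyzed above, this changes each weight ratio, each hot acceptance probability and the law of each hot proposal by arbitrarily little. The run is finite, and the failure bound $e^{-\sqrt N}$ is much smaller than $\varepsilon$.

### D. Comparison with Multi-start Simulated Annealing

From now on, $n\ge2$ and $0<\varepsilon<1$. The following condition expresses the absence of preconditioning.

**Assumption 2:** There are a constant $A\ge1$ and probability measures $\mu_k$ on $[0,\infty)$ such that, for all $k$ and $x$,

$$
g_k(\cdot|x)\le A\int\operatorname{Unif}\big(x+[-\rho,\rho]^n\big)\,\mu_k(d\rho).
$$

With $A$ depending only on $n$, this covers the proposals of Algorithm 2. It also covers all radially nonincreasing densities, including spherical normal distributions of any variance.

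The two lower bounds use convex functions $f$ that vanish at $x^*=(0,\theta,0,\dots,0)$, where $|\theta|\le1/2$. Both families satisfy Assumption 1 with $L=2$ and $\Phi(x)=x-x^*$.

**Theorem 2:** Consider multi-start SA with $Q$ samples and any predetermined schedule satisfying Assumption 2, monotone or not. There is $\theta\in[-1/2,1/2]$ such that its success probability on

$$
H(x)=-|x_1|-\sqrt\varepsilon\,|x_2-\theta|
$$

is at most $4AQ\sqrt\varepsilon$.

*Proof of Theorem 2:* Put $\delta=\sqrt\varepsilon$ and take $\theta$ uniform on $[-1/2,1/2]$. Couple the run with a reference run on $-|x_1|$, using the same proposals until an acceptance decision differs.

Let $\alpha(s)=\min(1,e^{-\beta s})$ and $\Delta=|y_1|-|x_1|$. For $y\in x+[-\rho,\rho]^n$, the two acceptance probabilities differ by at most

$$
\alpha(\Delta-\delta\rho)-\alpha(\Delta+\delta\rho).
$$

Since $\alpha$ is monotone with values in $[0,1]$, the integral of this expression over $\Delta\in\mathbb R$ is at most $2\delta\rho$. If $\rho>0$ and $y$ is uniform on the cube, then $\Delta$ has density at most $1/\rho$. By Assumption 2, each decision therefore differs with probability at most $2A\delta$, whatever the value of $\beta$.

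The reference run is independent of $\theta$, and an $\varepsilon$-optimal point has $|x_2-\theta|\le\varepsilon/\delta$. The average success probability is thus at most $2A\delta Q+2Q\varepsilon/\delta\le4AQ\sqrt\varepsilon$. ■

### E. Comparison with Monotone Cooling

Under monotone cooling, a temperature low enough to detect the slope along a thin ridge prevents long steps along it for the rest of the run.

**Theorem 3:** There is an absolute constant $C$ with the following property. Consider SMC-SA with $Q$ samples and any predetermined schedule that satisfies Assumption 2 and has $\beta_k$ nondecreasing. There is $\theta\in[-1/2,1/2]$ such that its success probability on

$$
H(x)=-\max\{|x_1|,\ \varepsilon^{8/9}|x_2-\theta|\}
$$

is at most $CAQ\varepsilon^{1/9}$.

*Proof of Theorem 3:* Put $\Lambda=\varepsilon^{-1/9}$ and $\delta=\Lambda^{-8}$. We may assume that $\Lambda\ge\max(2,Q)$, since otherwise the bound is trivial. Take $\theta$ uniform and let $f_0(x)=|x_1|$. Then $0\le f-f_0\le2\delta$. Outside the *strip* $\{|x_1|\le2\delta\}$ we have $f=f_0$, and inside it $f\le2\delta$.

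Call iteration $k$ *early* if $\beta_k\le1/(\delta\Lambda)$, and *late* otherwise. All early iterations precede all late ones. A late iteration is *sharp* if $\beta_k-\beta_{k-1}\ge1/(\delta\Lambda^4)$. At the start of each late iteration, mark every particle in the strip. Descendants inherit marks. Let $k^*$ be the first sharp iteration that starts with a marked particle, with $k^*=\infty$ if there is none.

We exclude three events.

1. An accepted move in a late iteration increases $f$ by more than $\delta\Lambda^2$. This has probability at most $Qe^{-\Lambda}$.
2. At iteration $k^*$, a resampled point has an $f$-value exceeding the smallest one in the population by more than $\delta\Lambda^5$. This has probability at most $Q^2e^{-\Lambda}$.
3. A proposal has $|y_1-x_1|\le4\delta\Lambda^5$ and $|y_2-x_2|>4\delta\Lambda^6$. For a uniform cube this requires $\rho>4\delta\Lambda^6$, and then has probability at most $1/\Lambda$. The event thus has probability at most $AQ/\Lambda$.

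Their total probability is $O(AQ/\Lambda)$. Outside them, every marked particle satisfies

$$
f\le2\delta+Q\delta\Lambda^2\le2\delta\Lambda^3.\tag{8}
$$

Every particle from the resampling at $k^*$ onward satisfies $f\le3\delta\Lambda^3+\delta\Lambda^5\le2\delta\Lambda^5$. For both kinds of particle, an accepted move changes $x_1$ by at most $4\delta\Lambda^5$, and hence changes $x_2$ by at most $4\delta\Lambda^6$. Along an ancestral line, these moves change $x_2$ by at most $4Q\delta\Lambda^6\le4/\Lambda$ in total.

Now define a reference run. It uses $f_0$ in place of $f$ and the same marking rule, except that marked particles do not move and have unnormalized weight $1$. Unmarked particles have weight $e^{-(\beta_k-\beta_{k-1})f_0}$. The reference run stops at the start of its own iteration $k^*$. Its law does not depend on $\theta$.

We couple the two runs so that their parent indices, marks and unmarked positions agree until $k^*$.

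- In an early iteration, corresponding weights and acceptance probabilities differ by factors between $e^{-2/\Lambda}$ and $e^{2/\Lambda}$.
- In a late iteration before $k^*$, unmarked particles lie outside the strip and have equal weights in both runs. Marked particles are present only if the iteration is not sharp. By (8), their true weights then lie in $[e^{-2/\Lambda},1]$.
- In a late iteration, a move of an unmarked particle has the same acceptance probability in both runs. For a proposal outside the strip, this follows from $f=f_0$. A proposal inside the strip is accepted in both.

Each parent choice and each acceptance decision therefore breaks the coupling with probability $O(1/\Lambda)$.

It follows that, except with probability $O(AQ/\Lambda)$, the second coordinate of every true particle is within $4/\Lambda$ of that of a reference particle. There are at most $Q$ reference particles. A rejected proposal in $\mathcal X$ is no better than the point it came from, so success requires a true particle with $|x_2-\theta|\le\varepsilon/\delta=1/\Lambda$. Then $\theta$ is within $5/\Lambda$ of one of at most $Q$ numbers that are independent of it. This has probability at most $10Q/\Lambda$. The average success probability is thus $O(AQ/\Lambda)$, which proves the theorem. ■

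**Remark 3:** Theorems 1–3 apply to a common class of objectives and a common class of proposals. On these classes, removing either interaction or reheating raises the worst-case cost above every fixed power of the bound in Theorem 1, as $\varepsilon\to0$. The hard objectives depend on $\varepsilon$, and the lower bounds do not cover schedules that adapt to the observed values.

## V. Conclusion and Future Research

In fixed dimension and under Assumption 1, SMC-SA with reheating reaches accuracy $\varepsilon$ with $\varepsilon^{-o(1)}$ samples, however badly the peak is scaled. With predetermined schedules and proposals satisfying Assumption 2, neither independent runs nor monotone cooling can do so when $n\ge2$. The mechanism is the loss of samples in resampling, which an analysis of tracking error treats only as a defect.

The result is asymptotic. The threshold $\ell_0$ is very large, the exponent $1-2^{-n}$ approaches one quickly, and we do not propose Algorithm 2 as a practical schedule. None of the exponents is claimed to be sharp. It remains open whether Algorithm 1 can attain a polylogarithmic cost on this class, and whether a simple adaptive rule can replace the enumeration of words.

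## REFERENCES

[1] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *Proceedings of the 35th IEEE Symposium on Foundations of Computer Science*, pages 492–501, 1994.

[2] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B*, 72(3):269–342, 2010.

[3] C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2):842–872, 2018.

[4] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56(3):2597–2604, 1997.

[5] D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[6] P. Del Moral, A. Doucet, and A. Jasra. Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society, Series B*, 68(3):411–436, 2006.

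[7] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

[8] I. M. Gelfand and M. L. Tsetlin. The principle of nonlocal search in automatic optimization systems. *Doklady Akademii Nauk SSSR*, 137:295–298, 1961.

[9] F. Giraud and P. Del Moral. Nonasymptotic analysis of adaptive and annealed Feynman–Kac particle models. *Bernoulli*, 23(1):670–709, 2017.

[10] B. Hajek and G. Sasaki. Simulated annealing: to cool or not. *Systems & Control Letters*, 12(5):443–447, 1989.

[11] R. Han, G. Iyer, and D. Slepčev. Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo. arXiv:2508.02763, 2025.

[12] K. Hukushima and Y. Iba. Population annealing and its application to a spin glass. *AIP Conference Proceedings*, 690:200–206, 2003.

[13] J. Jägersküpper. How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. *Theoretical Computer Science*, 361(1):38–56, 2006.

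[14] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31(2):253–266, 2006.

[15] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. In *Proceedings of the 35th Conference on Learning Theory*, 2022.

[16] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. *Science*, 220(4598):671–680, 1983.

[17] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *Journal of the London Mathematical Society*, 33:270–281, 1958.

[19] E. Zhou and X. Chen. Sequential Monte Carlo simulated annealing. *Journal of Global Optimization*, 55(1):101–124, 2013.
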